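# No Uniform Power Rate for Converged Propagations: Prescribed Singularities of the Nonconvex Student-t Image Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep prior ensemble (DPE) supervises learned image corrections with a feedback test. Its convergence rate is expressed through the Łojasiewicz exponent of an image energy, whose value was left open. We study this exponent for the denoising fidelity with the Student-t prior $\lambda\log(1+\theta t^2)$ on horizontal and vertical differences. For $\lambda\theta\le1/2$ the energy is strongly convex. For every $\lambda\theta>1/2$ and every sufficiently wide intensity range, we show that each function germ of finite multiplicity occurs at a critical point, up to a change of coordinates, a positive factor and a nondegenerate quadratic summand. Only the observed image and its size are chosen. In particular, every exponent $1-1/(2n)$ occurs, on $O(n)$ pixels if the range may grow with $n$. For $1/2<\lambda\theta\le0.65$ and $n\ge2$, this exponent can be placed at the only critical point. On such an image, every propagation that passes the test, with bounded proximal weights at least one, converges either linearly or at the exact order $k^{-1/(2n-2)}$. The slow case occurs from the standard initialization for suitable corrections, and no network can avoid it once the iterates enter a fixed open set.

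## I. Introduction

Restoring a degraded image usually means balancing agreement with the observation against a prior on clean images. Differences between neighboring pixels have heavy tails, so many successful priors are nonconvex. A standard example is the Student-t potential, which underlies Fields of Experts [2] and Perona–Malik diffusion [3]. Liu, Ma, Wang and Zhang [1] build DPE on this prior. A network proposes a correction, and a sub-gradient test decides whether the corrected image is acceptable.

Their analysis gives finite, linear or sublinear convergence according to an exponent $\vartheta\in[0,1)$ of the energy. Since the energy is so simple, one might hope to show that $\vartheta=1/2$, or at least that $\vartheta$ stays away from one. We prove that no such improvement exists once $\lambda\theta>1/2$ and the intensity range is wide enough.

### A. Related Work

*1) Rates from a Given Exponent:* Attouch and Bolte [4] obtained linear convergence of proximal iterations for $\vartheta\le1/2$, and the rate $O(k^{-(1-\vartheta)/(2\vartheta-1)})$ for $\vartheta>1/2$. Inexact descent methods are treated in [5], [6]. These works take the Łojasiewicz inequality as a hypothesis.

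*2) Exponents of Concrete Models:* Li and Pong [7] proved the exponent $1/2$ for many regularized problems, including least squares with the nonconvex SCAD and MCP penalties; see also [8]. Durand and Nikolova [9] showed that minimizers of nonconvex regularized least squares are well behaved for almost all data. That a quadratic fidelity can outweigh a mildly nonconvex prior is classical [10]. In the other direction, polynomials with very large Łojasiewicz orders are known [11], but all their coefficients are designed. We know of no earlier proof that the exponents of a fixed standard denoising model approach one.

*3) Universality Constructions:* Our theorem resembles Murphy's law for moduli spaces [12]. Prescribing a finite jet on a reduced manifold goes back to realization results for parabolic equations [13], where the nonlinearity may be chosen. Enforcing arithmetic by squared penalties is also an established idea. Recent uses for critical points include [14] and the quartic chains of [15]. Here the nonlinearity and all weights are fixed, and only the linear term of the energy is free.

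### B. Our Contributions

1. For every $\lambda\theta>1/2$ and a sufficiently wide fixed range, we realize every singularity of finite multiplicity, up to a positive factor and a nondegenerate quadratic form. The threshold $1/2$ is sharp.
2. If the range may grow, we obtain images with $d$ pixels and exponent at least $1-C/d$, for arbitrarily large $d$.
3. For $1/2<\lambda\theta\le0.65$ and the same ranges, we realize prescribed minima as the only critical point.
4. On the images of item 3 with singularity $\xi^{2n}$, we determine the possible rates of all propagations that pass the test with bounded proximal weights at least one.

Section II describes the construction, Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. The Proposed Construction

### A. Fundamental Energy and Feedback Condition

On a rectangular grid with $d$ pixels, let $\Omega=[\alpha,\beta]^d$ have indicator function $\mathcal X_\Omega$, and set

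$$\Psi(x;y)=\tfrac12\|x-y\|^2+\lambda\sum_{\{v,w\}}\log\big(1+\theta(x_v-x_w)^2\big)+\mathcal X_\Omega(x).\tag{1}$$

The sum runs over horizontal and vertical edges, and $\lambda,\theta>0$. This is the energy of [1], with its abbreviated prior read as the Student-t potential of [2]. The forward operator is the identity, as in the haze removal and underwater tasks of [1].

Put $\mu=2\lambda\theta$ and $D=\sqrt\theta(\beta-\alpha)$. We center the intensities, multiply them by $\sqrt\theta$, and multiply the energy by $\theta$. Up to a constant, (1) becomes $\mathcal E(x)-\langle y,x\rangle$ on $[-D/2,D/2]^d$, where $F=\nabla\mathcal E$ is

$$F(x)_v=x_v+\mu\sum_{w\sim v}h(x_v-x_w),\qquad h(t)=\frac t{1+t^2}.$$

We write $\mathcal E_R,F_R$ for these objects on a subgraph $R$. Note that $|h|\le1/2$, $h'\ge-1/8$, $h'(\pm1)=0$ and $|h''(\pm1)|=1/2$.

If $y\in\operatorname{int}\Omega$, the critical points of (1) are exactly the solutions of $F(x)=y$ in $\mathbb R^d$. Indeed, at a pixel on the boundary of the range the negative gradient points strictly inward. Conversely, the equations at the largest and smallest pixels place every solution between $\min y$ and $\max y$.

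The *exponent* at a critical point $x^*$ is the infimum of the $\vartheta$ for which $|\Psi(x)-\Psi(x^*)|^\vartheta\le C\operatorname{dist}(0,\partial\Psi(x))$ near $x^*$. The test of [1], which is unchanged by our normalization, is the following.

**Condition II.1.** For each $k$ there is $m^{k+1}\in\partial\Psi(x^{k+1})+\eta^k(x^{k+1}-x^k)$ with

$$\|m^{k+1}\|\le c^k\|x^{k+1}-x^k\|,\qquad 0<c^k<\eta^k/2.$$

A sequence in $\Omega$ satisfying this condition is *certified*. We assume nothing about the networks that produce it.

### B. The Building-blocks

*1) Simulation:* A *family* is a smooth function $g(u,t)$ of $u\in\mathbb R^n$ and a parameter $t$ in a fixed cube $\mathcal T=[-1,1]^s$. A class of families *simulates* $g$ if the following holds for every sufficiently large closed ball $\mathbb B$ centered at $0$, every $r\ge1$ and every $\delta>0$. There are a member $G(x,t)$, a number $c>0$, an affine surjection $\pi:x\mapsto u$, and a smooth map $X$ on $\mathbb B\times\mathcal T$ such that:

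- **(S1)** $X(u,t)$ is a nondegenerate critical point of $G(\cdot,t)$ restricted to the fiber $\pi^{-1}(u)$.
- **(S2)** The reduced family $\tilde g(u,t)=c\,G(X(u,t),t)$ satisfies $\|\nabla_u\tilde g-\nabla_ug\|_{C^r(\mathbb B\times\mathcal T)}\le\delta$.

The simulation is *faithful* if one can also arrange:

- **(S3)** The fiber Hessians in (S1) are positive definite, and every critical point of $G(\cdot,t)$ equals $X(u,t)$ for some $u\in\operatorname{int}\mathbb B$.

Both notions are transitive (Lemma A.1).

*2) Lattices:* A *lattice of order* $\nu\in\{3,4\}$ is a family

$$\frac1\nu\sum_i\xi_i^\nu+\frac12\xi^\top J\xi-b(t)^\top\xi.\tag{2}$$

The sites $i$ form a rectangular grid, $b$ is affine, and $J$ is symmetric with $J_{ij}=0$ unless $i,j$ are equal or adjacent.

**Proposition II.1.** Let $M\ge2$, $K>0$ and $p_\kappa\in\mathbb R$. In multi-index notation, put

$$g(\xi,t)=\sum_{1\le|\kappa|\le M}(p_\kappa+t_\kappa)\xi^\kappa+K\sum_{|\kappa|=M}\xi^{2\kappa}.\tag{3}$$

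Lattices of order 3 simulate $g$, and lattices of order 4 simulate it faithfully. If $\xi$ is a scalar, $O(M)$ sites suffice at every accuracy.

*3) Cores:* Each site will be represented by a patch on the verge of instability. A *core of order $\nu$* consists of a rectangle $R$ and vectors $z^0,f^0,\chi\in\mathbb R^R$, with $\|f^0\|=1$, such that:

- **(C1)** $F_R'(z^0)\succeq0$ has kernel $\mathbb Rf^0$, the entries of $f^0$ are nonzero with checkerboard signs, and $\mathcal E_R'''(z^0)[\chi,f^0,f^0]\ne0$.
- **(C2)** If $\nu=3$, then $\mathcal E_R'''(z^0)[f^0,f^0,f^0]>0$. If $\nu=4$, then $\langle F_R(z^0+u)-F_R(z^0),u\rangle$ is positive for all $u\ne0$, and at least a positive multiple of $\|u\|^4$ near $0$.

**Proposition II.2.** A core of order 3 exists for every $\mu>1$. A core of order 4 exists for $1<\mu\le1.3$.

### C. The Ensemble of Cores

Surround a core by a margin of width $\ell\ge1$, filled with a checkerboard of values $\pm H$ for a large $H$. We call the result a *cell*. The edges of the cell that meet its margin are *steep*.

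Place one cell at each lattice site, so that adjacent cells are mirror images across their common side. Add $1$ to every second cell, in checkerboard order. The edges between cells, called *seams*, now have difference $\pm1$, where $h'$ changes sign. The cells are therefore uncoupled to first order, and moving one seam pixel creates a coupling of either sign.

**Proposition II.3.** Let $\nu=3$ and $\mu>1$, or $\nu=4$ and $1<\mu\le1.3$. The image energies $\mathcal E(x)-\langle y(t),x\rangle$ simulate every lattice of order $\nu$, faithfully if $\nu=4$. Either one of the following restrictions may be imposed, with $H_0$ and $C$ depending only on $\mu$:

- (a) $\|y(t)\|_\infty\le2H_0$ on $\mathcal T$;
- (b) the image has at most $C$ pixels per lattice site.

## III. Theoretical Analysis and Discussions

### A. Singularities and Propagative Behaviors

Let $p$ be a smooth germ at $0$ with $p(0)=0$ and $\nabla p(0)=0$. Its *multiplicity* is the dimension of the algebra of smooth germs modulo the ideal generated by the partial derivatives of $p$. For example, $\xi^{2n}$ has multiplicity $2n-1$.

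**Theorem III.1.**

1. If $\lambda\theta\le1/2$, then (1) is strongly convex for every image, and its exponent is at most $1/2$.
2. Let $\lambda\theta>1/2$. There is $D_0$, depending only on $\lambda\theta$, such that the following holds whenever $D\ge D_0$. For every germ $p$ of finite multiplicity, some rectangular image $y\in\operatorname{int}\Omega$ has a critical point $x^*\in\operatorname{int}\Omega$ with smooth local coordinates $(\xi,w)$ in which
$$\Psi=\Psi(x^*)+c\,p(\xi)+Q(w).\tag{4}$$
Here $c>0$ and $Q$ is a nondegenerate quadratic form.
3. If in addition $\lambda\theta\le0.65$, then $Q$ can be taken positive definite. If $p$ also has a local minimum at $0$, then $x^*$ can be taken to be the only critical point.
4. For $p=\xi^{2n}$, assertions 2 and 3 hold with at most $Cn$ pixels, provided $D\ge D_n$. Here $C$ depends only on $\lambda\theta$, and $D_n$ only on $\lambda\theta$ and $n$. The exponent at $x^*$ is $1-1/(2n)$.

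The large exponents are attained by actual propagations.

**Corollary III.1.** Let $1/2<\lambda\theta\le0.65$ and $n\ge2$. Take an image from assertion 3 or 4 with $p=\xi^{2n}$ and a single critical point $x^*$. Fix $\bar\eta\ge1$, and consider certified sequences with $1\le\eta^k\le\bar\eta$. There is an open set $\mathcal V$, with $x^*$ in its closure, such that:

1. Every such sequence that enters $\mathcal V$ remains there and satisfies
$$\|x^k-x^*\|\asymp k^{-1/(2n-2)}.\tag{5}$$
2. Every other such sequence converges linearly to $x^*$.
3. For each constant weight $\eta^k=\eta\in[1,\bar\eta]$ and any admissible tolerances $c^k$, there are correction vectors for which Algorithm 1 of [1], started at $x^0=y$, is certified and satisfies (5).

From $\mathcal V$, reaching distance $\epsilon$ thus takes $\Theta(\epsilon^{-(2n-2)})$ stages as $\epsilon\to0$, whatever the networks are. Under assertion 4, this power grows at least linearly with the number of pixels.

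### B. Relationships with Existing Results

*1) The Guarantee for DPE:* With $\vartheta=1-1/(2n)$, the upper bound of [4] is $k^{-1/(2n-2)}$, which matches (5). The sublinear case in [1] therefore cannot be removed. For fixed parameters as in assertion 3, no positive power of $1/k$ bounds the error of all certified runs on all images, even if the constant may depend on the run. The contrast with [7] is notable: SCAD and MCP least squares have exponent $1/2$ for all data, although those penalties are nonsmooth and ours is analytic.

*2) Scope of the Examples:* These are worst-case images. By Sard's theorem, almost every $y\in\operatorname{int}\Omega$ has only nondegenerate critical points, in agreement with [9]. The set $\mathcal V$ may be very small. We do not claim that every network enters it from $x^0=y$, or that the corrections in Corollary III.1(3) come from a trained network.

## IV. Conclusions

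On a sufficiently wide range, the Student-t denoising energy passes at $\lambda\theta=1/2$ from strong convexity to containing every singularity of finite multiplicity. For $1/2<\lambda\theta\le0.65$, this excludes any uniform power rate for DPE, even when the critical point is unique. Three questions remain open here. We have no bound on the image size at a fixed range, and no matching upper bound for the exponent $1-C/d$. For $\lambda\theta>0.65$ our construction gives saddle points, and we do not know whether all minima occur.

## Appendix: Proofs of Our Theoretical Results

### A. Preliminaries

We use four classical facts.

- *Finite determinacy* [16]. If $p$ has multiplicity $M-1$, then every smooth germ with the same Taylor polynomial of degree $M$ becomes $p$ after a smooth change of coordinates. Also $\|\nabla p(\xi)\|\ge c\|\xi\|^{M-1}$ near $0$, because all monomials of degree $M-1$ lie in the gradient ideal.
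- *Morse lemma with parameters* [16]. Near a smooth section of nondegenerate fiber-critical points, a function is, in suitable fiber coordinates, its value on the section plus a quadratic form. This form has the signature of the fiber Hessian.
- *Curve selection* [17]. If $0$ lies in the closure of a semialgebraic set, there is an analytic arc starting at $0$ that lies in the set at all small positive times.
- *Strong stable manifolds* [18]. Suppose the derivative of a diffeomorphism at a fixed point has one eigenvalue of modulus above $\varrho\in(0,1)$ and all others of modulus below $\varrho$. Then the points whose orbits approach it at rate $O(\varrho^k)$ form an immersed hypersurface.

**Lemma A.1.** If a class $\mathcal C$ simulates $g$, and a class $\mathcal C'$ simulates each member of $\mathcal C$, then $\mathcal C'$ simulates $g$. The same holds for faithful simulation.

*Proof.* Take $(G,\pi,X)$ for $g$ on $\mathbb B$, with accuracy $\delta/2$. Take $(G',\pi',X')$ for $G$, with accuracy $\delta'$, on a ball $\mathbb B'$ whose interior contains the range of $X$. Call the reduced family $\tilde G$.

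For small $\delta'$, the implicit function theorem and compactness give a section $\tilde X$ of nondegenerate fiber-critical points of $\tilde G$. It is unique in a fixed tube around $X$, and it tends to $X$ in $C^r$ as $\delta'\to0$. Use the projection $\pi\pi'$ and the section $X'(\tilde X(u,t),t)$. By a Schur complement, its fiber Hessian is congruent to the direct sum of the two fiber Hessians. The reduced gradient is a fixed linear image of $\nabla\tilde G(\tilde X,t)$, so it converges in $C^r$. This proves (S1) and (S2).

In the faithful case, each critical point of $G'$ is $X'(x,t)$ with $x\in\mathbb B'$ critical for $\tilde G$. As $\delta'\to0$, such pairs $(x,t)$ approach the compact critical set of $G$, which lies on $X$ over $\operatorname{int}\mathbb B$. They eventually lie in the tube, and hence on $\tilde X$. ∎

**Lemma A.2.** Let a smooth $\Pi(u,w)\ge0$ vanish exactly on a smooth graph $w=w_0(u)$, with $\nabla_w^2\Pi\succ0$ there. For any families $A,A_1$, the families $\rho\Pi+A+\rho^{-1}A_1$ simulate $A(u,w_0(u),t)$ as $\rho\to\infty$. The simulation is faithful if, uniformly in $t$, their critical points stay bounded and $\Pi\to0$ on them.

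*Proof.* Divide the fiber equation by $\rho$. On compact sets, the implicit function theorem gives a solution $w=w_0+O(1/\rho)$ in every $C^r$ norm. It is unique in a fixed tube and has a positive definite fiber Hessian. Since $\Pi$ vanishes to second order on the graph, $\rho\Pi=O(1/\rho)$ along this solution, again in every $C^r$ norm. The last hypothesis puts all critical points in the tube. ∎

### B. Proof of Proposition II.1

By Lemma A.1 we may proceed in steps. The parameter $t$ will only ever enter linear terms.

*Step 1: Degree four.* Introduce variables $v_\kappa$ for $1\le|\kappa|\le M$, with $v_{e_i}=\xi_i$. Put

$$\Pi=\sum_i\sum_{1\le|\kappa|<M}(v_{\kappa+e_i}-\xi_iv_\kappa)^2,$$
$$P=\rho\Pi+\sum_\kappa(p_\kappa+t_\kappa)v_\kappa+K\sum_{|\kappa|=M}v_\kappa^2+\rho^{-1}\sum_\kappa v_\kappa^4,\qquad\rho\ge1.$$

For fixed $\xi$, the function $\Pi$ is quadratic, with the unique zero $v_\kappa=\xi^\kappa$.

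Let $V=\max|v_\kappa|$. Each residual in $\Pi$ is homogeneous when $v_\kappa$ has weight $|\kappa|$. At a critical point, the identity $\sum|\kappa|v_\kappa\partial_\kappa P=0$ therefore gives

$$\rho\Pi+K\sum_{|\kappa|=M}v_\kappa^2\le CV.$$

So all residuals, and all $v_\kappa$ with $|\kappa|=M$, are $O(\sqrt V)$. If every $|\xi_i|\le1$, upward induction on $|\kappa|$ gives $V\le1+C\sqrt V$. If some $|\xi_i|>1$, downward induction along $e_i$ gives $V\le C\sqrt V$. Hence $V$ is bounded and $\Pi=O(1/\rho)$. By Lemma A.2, the families $P$ simulate $g$ faithfully. Their homogeneous quartic parts are positive definite.

*Step 2: Positive fourth powers.* Powers of linear forms span the homogeneous polynomials of each degree. So the quartic part of $P$ equals $\sum A_i^4-\sum B_j^4$ for some linear forms $A_i,B_j$. Put

$$P_1=P+\sum_j\big[(w_j-B_j^2)^2+\delta w_j^4\big].$$

Its quartic part is the positive definite form $\sum A_i^4+\delta\sum w_j^4$. The function $P_1$ is strongly convex in $w$, and its minimizer solves $w_j+2\delta w_j^3=B_j^2$. Thus $0\le w_j\le B_j^2$, and the reduced family tends smoothly to $P$ as $\delta\downarrow0$. At a critical point,

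$$0=\langle\nabla P,v\rangle+4\sum_j(B_j^2-w_j)B_j^2\ge\langle\nabla P,v\rangle.$$

This bounds $v$ independently of $\delta$, so the simulation is faithful.

Next, write the cubic part of $P_1$ as $\sum C_j^3$ with linear forms $C_j$, and put $P_2=P_1+\delta'\sum C_j^4$. The positive definite quartic part of $P_1$ bounds the critical points uniformly as $\delta'\downarrow0$. These families therefore simulate $P_1$ faithfully. Since $\delta'C_j^4+C_j^3$ differs from $\delta'(C_j+1/(4\delta'))^4$ by a quadratic, $P_2$ has the form

$$\text{quadratic}+\frac1\nu\sum_jL_j^\nu,\qquad L_j\text{ affine},\tag{6}$$

with $\nu=4$. The linear parts of the $L_j$ have no common nonzero null vector.

For $\nu=3$, replace each $L^4$ by $2wL^2-w^2$ with a new variable $w$. Its nondegenerate critical value in $w$ is $L^4$. The identity $6wL^2=(w+L)^3+(w-L)^3-2w^3$ then gives (6) with $\nu=3$.

*Step 3: Layout.* Write (6) as a list of terms, each of the form $L^\nu/\nu$, $\pm L^2$ or $t_\kappa L$ with $L$ affine. Form an array of $3\times3$ tiles with one column per term. Give each variable an interval in one row, containing all columns in which it occurs, so that the intervals partition each row. One full row per variable always works.

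In a tile, let $\mathsf W,\mathsf E,\mathsf N,\mathsf S$ be the variables at the side midpoints, called ports, and let $\mathsf C$ be the central variable. Let $c$ be the coefficient of the tile's variable in the column's form $L$. Take the penalty

$$(\mathsf E-\mathsf W)^2+(\mathsf S-\mathsf N-c\mathsf W)^2+(\mathsf C-\mathsf W-\mathsf E-\mathsf N-\mathsf S)^2.$$

The products $\mathsf{WE}$ and $\mathsf{NS}$ cancel. For each corner $\mathsf K$, with neighboring ports $\mathsf A,\mathsf B$, let $2\tau$ be the coefficient of $\mathsf{AB}$ and add $(\mathsf K-\mathsf A+\tau\mathsf B)^2$. Now only adjacent sites are coupled.

Add the squared difference of each pair of facing ports, except horizontally between different intervals. At the top of each column, add the squared difference between $\mathsf N$ and the constant term of $L$. Call the total $\Pi$. Its zero set is an affine graph over the original variables, each represented by one of its $\mathsf W$ ports. On this set, the bottom port $\mathsf S_j$ of column $j$ equals the form of that column.

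Evaluate each term at its bottom port and add $\rho\Pi$. Add $\rho^{-1}x_i^\nu$ at each site that has no $\nu$-th power yet. After rescaling the variables this is a lattice, and Lemma A.2 applies.

For $\nu=4$, pair the gradient with $x-x^0$, where $\Pi(x^0)=0$. Let $\sum'$ run over the quartic columns. At a critical point,

$$2\rho\Pi+\tfrac12{\textstyle\sum'}\mathsf S_j^4\le C(1+\|x\|^2)\le C'\big(1+\Pi+{\textstyle\sum'}\mathsf S_j^2\big).$$

The last inequality holds because the quadratic part of $\Pi+\sum'\mathsf S_j^2$ is positive definite. For large $\rho$, both $x$ and $\rho\Pi$ are therefore bounded, and the simulation is faithful.

*Step 4: Size.* If $\xi$ is a scalar, $P$ is a sum of $M-1$ blocks, and block $j$ involves only $v_1,v_j,v_{j+1}$. Carry out all the decompositions block by block. Each block produces boundedly many terms and private variables. List the terms by block, give $v_1$ one row, alternate the other $v_j$ between two rows, and reuse boundedly many rows for the private variables. The array has $O(1)$ rows and $O(M)$ columns. ∎

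### C. Proof of Proposition II.2

The two largest Laplacian eigenvalues of a path with $m$ vertices are

$$\Lambda_m=2+2\cos(\pi/m),\qquad\Lambda_m'=2+2\cos(2\pi/m).$$

The top eigenvector has nonzero entries of alternating sign. For odd $m$ it is even under reflection of the path.

*Order 3.* Choose $m$ with $2\mu\Lambda_m>8$. Then choose $T>\sqrt3$ with $-2\mu\Lambda_mh'(T)=1$, which is possible because $-h'$ decreases from $1/8$ to $0$ on $[\sqrt3,\infty)$. Let $z^0$ be the checkerboard $\pm T/2$ on an $m\times m$ square. Let $f^0=\chi$ be the top Laplacian eigenvector with the same signs. The Hessian is as required, and

$$\mathcal E_R'''[f^0,f^0,f^0]=\mu h''(T)\sum_{\{v,w\}}|f^0_v-f^0_w|^3>0.$$

*Order 4, Step 1: A path inequality.* For $0\le r\le1/3$, put

$$T=\sqrt{\frac{3-r}{1+r}},\quad N=1+T^2,\quad\varkappa=\frac{2rT}{1-r}\le T,\quad\omega=-h'(T)=\frac{1-r^2}8.$$

Direct computation gives

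$$s\big(h(T+s)-h(T)\big)=\omega\big(\psi(s)-s^2\big),\qquad\psi(s)=\frac{s^3(s-\varkappa)}{1+(T+s)^2}.$$

For $u\in\mathbb R^m$ with successive differences $s_e$, define

$$I(u)=\Lambda_m\|u\|^2-\sum_es_e^2+\sum_e\psi(s_e).$$

If $r=0$, then $I\ge0$ for every $m$. For odd $m\ge3$, set $\gamma_m=\Lambda_m/\Lambda'_m-1$. Put $r_3=1/3$, and $r_m=\sqrt{\gamma_m/10}$ for $m\ge5$. We claim that for $0<r\le r_m$, the function $I$ is positive away from $0$ and at least $c\|u\|^4$ near $0$.

First, we have

$$9\varkappa^2/N=9r^2(3-r)/(1-r)^2<4\gamma_m.\tag{7}$$

For $m=3$, the left side is at most $6$ and $\gamma_3=2$. For $m\ge5$, we have $\gamma_m<0.4$, so $r<0.2$ and the left side is less than $40r^2$.

Pair each difference $s$ with the difference $s'$ on the mirror edge. The odd part of $u$ has difference $(s+s')/2$ on both edges, and it involves only eigenvalues at most $\Lambda'_m$. With $\bar u$ the constant component of $u$, this gives

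$$I(u)\ge\Lambda_m\|\bar u\|^2+\sum_{\text{pairs}}\Big[\frac{\gamma_m}2(s+s')^2+\psi(s)+\psi(s')\Big].$$

On $[-2T,\varkappa]$ we have $\psi(s)\ge(s^4-\varkappa s^3)/N$, by comparing denominators on each side of $0$. Also,

$$|s^3+s'^3|\le\tfrac3{\sqrt2}|s+s'|\sqrt{s^4+s'^4}.$$

By (7), the bracket is therefore at least $c(s^4+s'^4)$ when both differences lie in this interval.

Suppose instead that $s'$ lies outside it. Then $\psi(s')>0$, and $\psi(s)\ge0$ unless $0<s<\varkappa$. In that case $|s+s'|\ge\varkappa$ and $\psi(s)\ge-\varkappa^4/N$, so the bracket is positive by (7). The claim follows.

*Step 2: Rectangles.* Take rows of odd length $m$ with parameter $r\in(0,r_m]$. Take columns of length $m'$ with parameter $r'$, where either $r'=0$ or $(m',r')=(m,r)$. Let $z^0_{ij}=Ti+T'j$ and $\chi_{ij}=i$, with $i$ running along rows. Suppose that

$$(1-r^2)\Lambda_m+(1-r'^2)\Lambda_{m'}=8/\mu.\tag{8}$$

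Then

$$\langle F_R(z^0+u)-F_R(z^0),u\rangle=\mu\omega\sum_{\text{rows}}I+\mu\omega'\sum_{\text{columns}}I',$$

which gives (C2). The Hessian is positive semidefinite, and its kernel is spanned by the product of the two top eigenvectors. Since $h''(T)\ne0$, (C1) holds as well.

*Step 3: Solving (8).* Put $\Delta=8-8/\mu\in(0,1.85)$, $\delta_j=4-\Lambda_j=4\sin^2(\pi/2j)$ and $\tau_m=r_m^2\Lambda_m$. Equation (8) is solvable if $\Delta-\delta_m-\delta_{m'}$ lies in $(0,\tau_m]$, or in $(0,2\tau_m]$ when $m'=m$.

Since $j^2\delta_j$ increases, $\delta_j-\delta_{j+1}\le\delta_j(2j+1)/(j+1)^2$, and this bound decreases in $j$. If it is at most $\tau_m$ at $j=j_0$, the choices $m'\ge j_0$ cover all $\Delta\in(\delta_m,\delta_m+\delta_{j_0}+\tau_m]$.

- For odd $m\ge7$, we have $\tau_m\ge(\Lambda_m-\Lambda'_m)/10=\delta_m(\Lambda_m-1)/10\ge0.28\,\delta_m$, so $j_0=m$ works. Since $\delta_{m-2}\le(7/5)^2\delta_m<2\delta_m$, these values of $m$ cover $(0,\delta_5]$.
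- For $m=5$, we have $\delta_5=0.381\ldots$ and $\tau_5=0.138\ldots$, so $j_0=5$ works. With the option $(m',r')=(5,r)$, we cover $(\delta_5,2\delta_5+2\tau_5]\supset(\delta_5,1]$.
- For $m=3$, we have $\delta_3=1$, $\tau_3=1/3$ and $\delta_4=0.585\ldots$, so $j_0=4$ works and covers $(1,1.9]$.

Every required $\Delta$ is covered. ∎

### D. Proof of Proposition II.3

Let $z^0$ also denote the pattern of Section II-C, on one cell or on the whole image. We take $H\ge H_0$, and enlarge $H_0$ finitely many times, depending only on $\mu$. Put $q=H^{-\ell}$. We let $q\to0$, with $H=H_0$ for (a) and with $\ell=1$ for (b).

In this proof, norms are maximum norms and their operator norms. Constants in Steps 1–3 depend only on $\mu$ and the order of differentiation.

*Step 1: Uniform reduction.* Let the columns of $B$ be the copies of $f^0$, extended by zero. Consider

$$F(z+U)-F(z)=B\Gamma,\qquad B^\top U=a.\tag{9}$$

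At $z^0$, seams contribute nothing to $F'$, and steep edges contribute $O(H^{-2})$. Up to this error, $F'(z^0)$ is block diagonal, equal to $F'_R(z^0)$ on each core and to the identity elsewhere. By (C1), the Jacobian of (9) in $(U,\Gamma)$ has a uniformly bounded inverse, and $F'(z^0)$ is uniformly positive definite on $\ker B^\top$. The derivatives of $F$ of each order are uniformly bounded.

The implicit function theorem gives $r_0=r_0(\mu)>0$ and a smooth solution $U_z(a),\Gamma_z(a)$ for $\|z-z^0\|,\|a\|\le r_0$. Its derivatives in $(z,a)$ are uniformly bounded. Any solution with $\|U\|\le r_0$ coincides with it, and $F'(z+U)$ is positive definite on $\ker B^\top$. The same holds if seams or steep edges are deleted.

The reduced energy

$$W_z(a)=\mathcal E(z+U_z(a))-\mathcal E(z)-\langle F(z),U_z(a)\rangle$$

has gradient $\Gamma_z(a)$. Put $f_i=\partial_{a_i}U_z(0)$. The vector $F'(z)f_i$ lies in the range of $B$, whereas all derivatives of $\partial_{a_i}U$ lie in $\ker B^\top$. Hence, at $a=0$,

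$$W''_{ij}=\mathcal E''[f_i,f_j],\qquad W'''_{ijl}=\mathcal E'''[f_i,f_j,f_l],\qquad\partial_zW''_{ij}[\zeta]=\mathcal E'''[\zeta,f_i,f_j].\tag{10}$$

*Step 2: Tuning one cell.* First delete the steep edges. At $z=z^0$ and $a=0$, we then have $U'=f^0$ and $W''=0$. If $\nu=3$, then $W'''>0$ by (C2). If $\nu=4$, then (C2) gives $a\Gamma(a)\ge ca^4$ for small $a$, so $W'''=0$ and $W''''>0$.

For $\nu=4$, let $z=z^0+sf^0+\sigma\chi$. The identity

$$\Gamma_{z+U_z(a)}(a')=\Gamma_z(a+a')-\Gamma_z(a)$$

shows that $\partial_sW^{(j)}=W^{(j+1)}$ at $z^0$ for $j\ge2$. By (10) and (C1), the map $(s,\sigma)\mapsto(W''_z(0),W'''_z(0))$ has the invertible Jacobian

$$\begin{pmatrix}0&\mathcal E_R'''[\chi,f^0,f^0]\\W''''&*\end{pmatrix}.$$

For $\nu=3$, use the map $s\mapsto W''_{z^0+sf^0}(0)$, whose derivative is nonzero.

Restoring the steep edges changes (9), its solution and their derivatives by $O(H^{-2})$. So the zero of the chosen map persists. We obtain $z^*=z^0+O(H^{-2})$, with unchanged margin, such that

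$$W_{z^*}(a)=c_*a^\nu/\nu+O(|a|^{\nu+1}).$$

Here $c_*$ is bounded above and below by positive constants. The vector $f=U'_{z^*}(0)$ satisfies $F'(z^*)f=0$ and $f=f^0+O(H^{-2})$. The number $\mathcal E'''(z^*)[\chi,f,f]$ is bounded away from zero.

*Step 3: Decay in the margin.* Multiply $f$ by the checkerboard signs to get a vector $\hat f$ that lies between two positive constants on the core. At a margin pixel $v$, the equation $F'(z^*)f=0$ reads

$$\Big(1-\sum_{w\sim v}\omega_{vw}\Big)\hat f_v=\sum_{w\sim v}\omega_{vw}\hat f_w,\qquad\omega_{vw}=-\mu h'(z^*_v-z^*_w)\asymp H^{-2}.$$

This excludes a negative minimum, so $\hat f\ge0$.

Let $d_v$ be the graph distance from $v$ to the core. For $j\ge1$, the maximum of $\hat f$ over $d_v\ge j$ is at most $CH^{-2}$ times its maximum over $d_v\ge j-1$. Along a shortest path from the core, each value is at least $C^{-1}H^{-2}$ times the preceding one. Thus, on the margin,

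$$H^{-2.1d_v}\le|f_v|\le H^{-1.9d_v}.$$

In particular, $|f_v|\le q^{1.9}$ on the boundary of the cell. Each side contains a pixel that is not a corner and has $|f_v|\ge q^{2.1}$.

*Step 4: Coupling the cells.* Constants may now depend on the lattice. Assemble tuned cells as in Section II-C, and again call the image $z^*$. Seams contribute nothing to $F'(z^*)$. So $f_i$ is the copy of $f$ in cell $i$, extended by zero, and $W''_{z^*}(0)=0$.

Compare $W_{z^*}$ with the sum of the reduced energies of the separate cells. By (10), their third derivatives at $0$ differ by $O(\ell q^{5.7})$. To compare fourth derivatives, differentiate (9) twice and three times. With or without seams, one obtains linear systems with the same matrix, whose right sides consist of terms $F''[f_i,f_j]$, $F'''[f_i,f_j,f_l]$ and $F''[f_i,U'']$. Every seam contribution contains a boundary value of some $f_i$. The fourth derivatives therefore differ by $O(q^{1.9})$.

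We next choose $\zeta$ such that

$$\mathcal E'''(z^*)[\zeta,f_i,f_j]=c_*q^{10}J_{ij}\quad\text{for all }i,j.\tag{11}$$

For each adjacent pair $i,j$, take a pixel $v$ of cell $i$ on their common side, as in Step 3. It has exactly one seam edge. A unit change at $v$ contributes $\pm\mu f_v^2/2$ to the entries $(i,j)$ and $(j,i)$. It contributes nothing to other off-diagonal entries, and $O(1)$ to the diagonal. These pixels can thus set all off-diagonal entries. The copy of $\chi$ in cell $i$ changes only the entry $(i,i)$, so these copies then set the diagonal. This solves (11) with $\|\zeta\|=O(q^{10-4.2})=O(q^{5.8})$.

Put $z=z^*+\zeta$, and define $\varepsilon$ by $\varepsilon^{\nu-2}=q^{10}$. By (10) and (11),

$$W''_z(0)=c_*\varepsilon^{\nu-2}J+O(q^{11.6}).$$

Moving from $z^*$ to $z$ changes the higher derivatives by $O(q^{5.8})$. For $\nu=4$ we have $\varepsilon=q^5$, and $W'''_z(0)=O(\ell q^{5.7})=o(\varepsilon)$ because $\ell=O(\log(1/q))$. In both cases, the derivative of order $\nu$ at $0$ differs by $o(1)$ from that of $c_*\sum a_i^\nu/\nu$. Derivatives of each higher order are uniformly bounded. Hence

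$$\frac{W_z(\varepsilon\xi)}{c_*\varepsilon^\nu}\longrightarrow\frac1\nu\sum_i\xi_i^\nu+\frac12\xi^\top J\xi$$

with all derivatives on compact sets. Define

$$y(t)=F(z)+c_*\varepsilon^{\nu-1}Bb(t),\qquad\pi(x)=B^\top(x-z)/\varepsilon,\qquad X(\xi,t)=z+U_z(\varepsilon\xi).$$

Then (S1) and (S2) hold for small $q$, and $\|y(t)\|\le2H$.

*Step 5: No other critical points when $\nu=4$.* Let $F(x)=y(t)$. Then $\|F(x)-F(z^0)\|\le C_\mu H^{-2}+o(1)$, where $C_\mu$ denotes constants depending only on $\mu$. Since $|h|\le1/2$, it follows that $\|x-z^0\|\le7$.

Delete the steep edges. On each remaining component $K$,

$$\|F_K(x)-F_K(z^0)\|\le C_\mu H^{-2}+o(1).$$

The component is a core, a single pixel, a seam edge or a four-cycle of seams. In each case, the equation $F_K(x)=F_K(z^0)$ has only the solution $z^0$. For a core this follows from (C2). Otherwise the Laplacian eigenvalues are at most 4, so $F'_K\succeq(1-\mu/2)I\succ0$.

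Up to adding constants to the intensities, there are finitely many types of component. By compactness, $x-z$ and $a=B^\top(x-z)$ are smaller than any prescribed constant depending on $\mu$, once $H_0$ is large and then $q$ is small. This choice of $H_0$ does not depend on the lattice.

Step 1 now gives $x=z+U_z(a)$ and $\Gamma_z(a)=c_*\varepsilon^3b(t)$. Taylor's formula yields

$$(c_*-o(1))\|a\|^3\le C_\mu\|a\|^4+O\big(\varepsilon^3+\varepsilon^2\|a\|+\varepsilon\|a\|^2\big).$$

We have just seen that $C_\mu\|a\|\le c_*/2$ can be arranged. Then $\|a\|=O(\varepsilon)$ uniformly in $t$, which is (S3). ∎

### E. Proof of Theorem III.1

1) The Laplacian $L$ of a finite rectangular grid has largest eigenvalue below 8. For $\mu\le1$, we get $F'\succeq I-\mu L/8\succ0$. Strong convexity gives the Łojasiewicz inequality with exponent $1/2$.

2) Let $p$ have multiplicity $M-1$. By finite determinacy, we may replace $p$ by its Taylor polynomial $\sum p_\kappa\xi^\kappa$ of degree $M$. By Propositions II.1 and II.3(a) and Lemma A.1, image energies with $\|y(t)\|_\infty\le2H_0$ simulate (3). Put $D_0=5H_0$, using the larger $H_0$ when both orders are available. Take a simulation with $r=M$ and small $\delta$.

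Let $\Theta(t)$ be the vector of Taylor coefficients of $(\tilde g-g)(\cdot,t)$ at $0$, in degrees $1$ to $M$. It is continuous and $O(\delta)$. Brouwer's theorem gives $t^*\in\mathcal T$ with $t^*=-\Theta(t^*)=O(\delta)$. Up to a constant, $\tilde g(\cdot,t^*)$ then has exactly the Taylor polynomial $p$. Finite determinacy and the Morse lemma give (4), with $y=y(t^*)$ and $x^*=X(0,t^*)$.

3) Use the faithful simulation of order 4, so that $Q\succ0$. Suppose that $p$ has a local minimum at $0$. It is strict, because the critical point is isolated.

We first choose $K$ so that $g(\cdot,0)=p+KS$, where $S=\sum_{|\kappa|=M}\xi^{2\kappa}$, has no other critical point. The argument is Milnor's [17]. Consider the semialgebraic set of $\xi\ne0$ such that $\nabla p=-K\nabla S$ for some $K\ge0$. If it accumulated at $0$, curve selection would give an arc in it along which $S$ increases. Then $p$ would be nonincreasing along the arc, contradicting strict minimality. So the set avoids a ball around $0$. Outside that ball, $\langle\nabla p,\xi\rangle+2MKS>0$ for large $K$.

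Fix such a $K$, and then the ball $\mathbb B$. Finite determinacy and compactness give $\|\nabla g(\xi,0)\|\ge c\|\xi\|^M$ on $\mathbb B$. The difference $\nabla\tilde g(\cdot,t^*)-\nabla g(\cdot,0)$ has zero Taylor polynomial of degree $M-1$ and is $O(\delta)$ in $C^M$. Its norm is therefore at most $C\delta\|\xi\|^M$. For small $\delta$, the only critical point of $\tilde g(\cdot,t^*)$ in $\mathbb B$ is $0$. By (S3), $x^*$ is the only critical point of $\Psi$.

4) Here $M=2n$. Repeat the argument with the $O(M)$ sites of Proposition II.1 and with Proposition II.3(b). Take any $D_n>2\|y\|_\infty$.

The exponent is invariant under changes of coordinates. For $c\xi^{2n}+Q(w)$, the norm of the gradient is comparable to $|\xi|^{2n-1}+\|w\|$. So the inequality holds with $\vartheta=1-1/(2n)$, and restriction to $w=0$ excludes every smaller value. ∎

### F. Proof of Corollary III.1

Put $N=2n$, $E_k=\Psi(x^k)-\Psi(x^*)$ and $\Delta_k=\|x^{k+1}-x^k\|$. Since $F'\succeq-0.3I$, the sub-gradient inequality at $x^{k+1}$ and Condition II.1 give

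$$E_k-E_{k+1}\ge(\eta^k/2-0.15)\Delta_k^2\ge0.35\,\Delta_k^2.\tag{12}$$

Thus $\Delta_k\to0$, every limit point is critical, and $x^k\to x^*$.

Rescale the coordinates in (4) so that $\Psi-\Psi(x^*)=\xi^N+\|w\|^2$. We work in a small open sublevel set $\mathcal U$, which lies in this chart and is invariant by (12). There, Condition II.1 implies

$$\Delta_k\asymp\|\nabla\Psi(x^{k+1})\|\asymp|\xi_{k+1}|^{N-1}+\|w_{k+1}\|.\tag{13}$$

Also $|\xi_{k+1}-\xi_k|\le C\Delta_k$. Since $N\ge4$ and $\mathcal U$ is small,

$$|\xi_k^N-\xi_{k+1}^N|\le C\big(|\xi_{k+1}|^{N-1}\Delta_k+\Delta_k^N\big)\le0.1\,\Delta_k^2+C|\xi_{k+1}|^{2N-2}.$$

Combining this with (12) and (13) gives, for some $c>0$,

$$(1+c)\|w_{k+1}\|^2\le\|w_k\|^2+C|\xi_{k+1}|^{2N-2}.$$

Together with (13), this yields $|\xi_{k+1}|\le C(|\xi_k|+\|w_k\|)$. Substituting back and shrinking $\mathcal U$, we obtain $\varrho<1$ and $C_1$ such that

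$$\|w_{k+1}\|\le\varrho\|w_k\|+C_1|\xi_k|^{N-1},\qquad|\xi_{k+1}-\xi_k|\le C_1\big(\|w_k\|+|\xi_k|^{N-1}\big).\tag{14}$$

These constants depend only on the energy and $\bar\eta$. Choose $A$ with $\varrho A+C_1<A$, and put

$$\mathcal V=\{x\in\mathcal U:\|w\|<A|\xi|^{N-1}\}.$$

1) On $\mathcal V$, (14) gives $\xi_{k+1}=\xi_k(1+O(|\xi_k|^{N-2}))$ and $\|w_{k+1}\|\le(\varrho A+C_1)|\xi_k|^{N-1}$. After one more shrinking of $\mathcal U$, the set $\mathcal V$ is invariant. Moreover, $|\xi_{k+1}|^{2-N}\le|\xi_k|^{2-N}+C$, so $|\xi_k|\ge ck^{-1/(N-2)}$ for large $k$.

On $\mathcal V$ we also have $E_k\asymp\xi_k^N$. By (12) and (13), $E_k-E_{k+1}\ge cE_k^{2-2/N}$. Hence $E_k^{-(1-2/N)}$ grows by at least a constant at each step, and $|\xi_k|\le Ck^{-1/(N-2)}$. Since $\|x^k-x^*\|\asymp|\xi_k|$ on $\mathcal V$, (5) follows.

2) A sequence that avoids $\mathcal V$ eventually satisfies $|\xi_k|^{N-1}\le\|w_k\|/A$. By (14), $\|w_k\|$ then contracts by the factor $\varrho+C_1/A<1$, and $|\xi_{k+1}-\xi_k|\le C\|w_k\|$. The convergence is linear.

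3) Let $\mathcal P(x)$ be the solution $x'$ of $F(x')+\eta x'=y+\eta x$. Since $F'+\eta I\succeq0.7I$, the map $\mathcal P$ is a diffeomorphism of $\mathbb R^d$. The equations at the extreme pixels show that it maps $\operatorname{int}\Omega$ into itself. Its derivative at $x^*$ has the simple eigenvalue $1$, and all its other eigenvalues lie in $(0,1)$. By the strong stable manifold theorem, the points with linearly convergent orbits form a null set.

We have $y\ne x^*$. Otherwise $\langle F(y)-y,y\rangle=0$ would force $y$ to be constant, and the Hessian at $x^*$ would be positive definite. Hence $\mathcal P(y)\ne y$, and every $x^1$ close enough to $\mathcal P(y)$ passes the test from $x^0=y$. Choose such an $x^1$ outside the null set, and continue with $x^{k+1}=\mathcal P(x^k)$. This sequence is certified and does not converge linearly, so it satisfies (5).

It remains to produce this sequence with Algorithm 1 of [1]. Its prior projection sends the corrected image $\ddot x$ to the projection onto $\Omega$ of

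$$\ddot x-\big(F(\ddot x)-y+\eta(\ddot x-x^k)\big).$$

This expression is $-\eta\ddot x$ plus a bounded continuous map, so it is onto by Brouwer's theorem. Some correction vector therefore makes it equal to $x^{k+1}$, and the test succeeds at the first inner step. ∎
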